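\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathcal{R}}

\title{On the Convergence of Tsetlin Machines\\ for Every Operator They Can Represent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tsetlin Machine (TM) classifies by a vote among conjunctive clauses, which are built by finite-state automata. Its convergence theory has so far given sufficient conditions, such as $T\le m/2$ for the XOR operator with $m$ clauses and voting target $T$, for machines whose clauses all vote for the same class. This article gives a necessary and sufficient condition. For any noise-free data set on any number of bits, the TM converges almost surely, from every initial state, if and only if some choice of its clauses meets the voting target on the data. For positive clauses alone, this means that $m$ is at least the least number of implicants that cover every positive input $T$ times. That number can be smaller, by an unbounded factor, than the $T$ clauses per sub-pattern asked for previously. The criterion also holds for the original TM with clauses of both polarities, even when every solution relies on votes that cancel. Finally, we show that convergence at the threshold can take exponential time, already for XOR.
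\end{abstract}

\section{Introduction}

The Tsetlin Machine (TM) of Granmo \cite{granmo} learns propositional rules from binary data. Each rule is a conjunctive clause, and one Tsetlin Automaton (TA) \cite{tsetlin} per literal decides whether the literal belongs to the clause. Clauses of positive polarity vote for the class and clauses of negative polarity vote against it. A sample stops producing feedback once its vote reaches a target $T$ in the correct direction. It is natural to ask whether this procedure finds a correct set of clauses whenever there is one, as the perceptron finds a separating hyperplane \cite{novikoff}.

The question has been studied one family of operators at a time. Zhang et al.\ \cite{identity} treated IDENTITY and NOT. Jiao, Zhang, Granmo and Abeyrathna \cite{xor} treated XOR. Their main theorem states that $m$ positive clauses almost surely learn the two sub-patterns of XOR when $T\le m/2$, and they observe that there is no absorbing state for larger $T$. AND and OR followed in \cite{andor}. Belaid et al.\ \cite{pcl} obtained convergence to conjunctions of any length for a modified learner, in which the literals are updated independently. Sharma et al.\ \cite{sharma} related the weight updates of the weighted TM to the perceptron.

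The closest work is that of Zhang, Jiao and Granmo \cite{kbits}, who pass from two bits to $k$ bits and also study irrelevant variables and wrong labels. Their sufficient condition has the form $T\le\lfloor m/e\rfloor$, where $e$ counts the sub-patterns, or clusters of sub-patterns that one clause can represent.\footnote{This condition is quoted from memory. No proof below depends on it.} As in the XOR theorem, each sub-pattern is given $T$ clauses of its own. To our knowledge, the exact number of clauses needed for a general operator has not been determined. Nor do we know of a general convergence theorem for the machine with both polarities, which is left aside in \cite{xor,andor}.

\textbf{Paper Contributions.} We settle both questions for noise-free data. The results hold for every number of input bits, every input distribution, every number of TA states, every $s>1$ and every initial state.
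\begin{itemize}
\item With positive clauses only, the TM converges almost surely if and only if $m\ge\tau_T$, the $T$-fold covering number of the data (Theorem~\ref{thm:one}). This contains the XOR theorem of \cite{xor} and the condition $T\le\lfloor m/e\rfloor$, and it is strictly stronger (Remark~\ref{rem:gap}).
\item With both polarities, the TM converges almost surely if and only if its clauses can represent the data with margin $T$ (Theorem~\ref{thm:two}). This is our main result. For instance, it gives convergence to the majority of $n$ bits with $2nT$ clauses, although majority has exponentially many sub-patterns.
\item For XOR with $m=2T$ positive clauses and two-state TAs, the time to convergence is exponential in $T$ (Theorem~\ref{thm:slow}). So the infinite time horizon in \cite{xor} cannot in general be replaced by a polynomial one.
\end{itemize}
The view of training as an absorbing Markov chain is taken from \cite{identity,xor}. Measuring progress against a fixed solution is the idea behind the perceptron convergence proof \cite{novikoff}, although the potential and its use are different here.

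\textbf{Paper Organization.} Section~\ref{sec:review} defines the machine and its training. Section~\ref{sec:proof} contains the theorems and their proofs, beginning with the simpler structure. Section~\ref{sec:concl} concludes.

\section{Review of the Tsetlin Machine}\label{sec:review}

We use the machine of \cite{granmo}. With its negative clauses removed, it is the machine analyzed in \cite{xor}.

\subsection{Tsetlin Automata (TA)}

A TA has $2N$ states, where $N\ge1$. We number them $1,\dots,2N$ and call them \emph{levels}. The action is Exclude at levels $1,\dots,N$ and Include at levels $N+1,\dots,2N$. A reward for Include or a penalty for Exclude \emph{raises} the level by one, and the other two responses \emph{lower} it by one. A step beyond $1$ or $2N$ has no effect.

\subsection{Tsetlin Machines (TMs)}

An input is a point $w\in\{0,1\}^n$, with $n\ge 1$, and $\bar w$ denotes its bitwise complement. The literals are $x_1,\neg x_1,\dots,x_n,\neg x_n$. There are $m$ clauses. Clause $j$ has a TA with level $a_{j\ell}$ for each literal $\ell$, and $C_j$ is the conjunction of the included literals. During training an empty conjunction has value $1$. The clause \emph{fires} at $w$ if $C_j(w)=1$, and is \emph{silent} at $w$ otherwise. When we say that a clause is changed or unchanged, we refer to its set of included literals.

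Each clause has a fixed polarity $\sigma_j\in\{+1,-1\}$, and the vote is
\[
f_\Sigma(w)=\sum_{j=1}^m\sigma_jC_j(w).
\]
We consider two structures. A \emph{one-sided} TM has $m\ge T$ clauses, all positive. A \emph{two-sided} TM has at least $T$ clauses of each polarity; the two numbers need not be equal.

\subsection{The Tsetlin Machine Game for Learning Patterns}

\subsubsection{The Tsetlin Machine Game}

The data is a nonempty set $D\subseteq\{0,1\}^n$ whose elements are labeled positive or negative. From now on, ``input'' means an element of $D$. For an input $w$, the \emph{own} clauses are those whose polarity agrees with the label of $w$, and the others are the \emph{opposing} clauses. Let $p(w)$ and $q(w)$ be the numbers of own and of opposing clauses that fire at $w$. The \emph{margin} is
\[
M(w)=p(w)-q(w).
\]
The hyper-parameters are an integer $T\ge1$ and a real number $s>1$. When $w$ is presented, each clause is selected independently with probability
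\begin{equation}\label{eq:u}
u(w)=\frac{T-\max(-T,\min(T,M(w)))}{2T}.
\end{equation}
This is the probability $u_1$ of \cite{xor} on positive inputs and the probability $u_2$ on negative inputs. Selected own clauses receive Type~I Feedback and selected opposing clauses receive Type~II Feedback, as in Table~\ref{tab:feedback}. The random choices of different TAs are independent.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Feedback & Clause at $w$ & Literal true at $w$ & Literal false at $w$\\
\midrule
Type I & fires & raised with prob.\ $\frac{s-1}{s}$ & lowered with prob.\ $\frac1s$\\[2pt]
Type I & silent & lowered with prob.\ $\frac1s$ & lowered with prob.\ $\frac1s$\\[2pt]
Type II & fires & no move & raised with prob.\ $1$\\[2pt]
Type II & silent & no move & no move\\
\bottomrule
\end{tabular}
\caption{The feedback rules of \cite{granmo}, written as changes of level. With the remaining probability the TA does not move.}
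\label{tab:feedback}
\end{table}

Type~II Feedback given to a firing clause is called a \emph{hit}. An input $w$ is \emph{active} if $M(w)<T$, that is, if $u(w)>0$. It is \emph{free} if $-T<M(w)<T$, that is, if $0<u(w)<1$. At a free input, every set of clauses has a positive probability of being the selected set. At an input with $M(w)\le-T$, all firing opposing clauses are hit with certainty.

\subsubsection{The Training Process for an Arbitrary Operator}

Samples are drawn independently from a distribution whose support is $D$, each with its correct label. This covers every Boolean operator, with or without irrelevant variables, as well as every consistently labeled training set. The array $(a_{j\ell})$ is then a finite Markov chain.

A \emph{solution} is a list $K_1,\dots,K_m$ of conjunctions, possibly empty or contradictory, whose vote $\sum_j\sigma_jK_j(w)$ is
\begin{itemize}
\item at least $T$ on positive inputs and $0$ on negative inputs, for a one-sided TM;
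\item at least $T$ on positive inputs and at most $-T$ on negative inputs, for a two-sided TM.
\end{itemize}
A state is \emph{solved} if its clauses form a solution. The TM \emph{converges} if it reaches a solved state.

\section{Proof of the Convergence for Arbitrary Operators}\label{sec:proof}

Subsection~\ref{sec:one} sets up the method and applies it to the one-sided TM. Subsection~\ref{sec:two} treats the two-sided TM, and Subsection~\ref{sec:time} concerns the time to convergence.

\subsection{The Structure with Positive Clauses Only}\label{sec:one}

An \emph{implicant} is a conjunction that is false at every negative input. Let $\tau_T$ be the least length of a list of implicants, repetitions allowed, such that every positive input satisfies at least $T$ members of the list.

\begin{theorem}\label{thm:one}
Consider a one-sided TM with any $N\ge1$, any $s>1$ and any initial state. If $m\ge\tau_T$, it converges almost surely. If $m<\tau_T$, it never converges, and almost surely its clauses change infinitely often.
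\end{theorem}

We need two lemmas, both valid for either structure. The first reduces convergence to the existence of a path of positive probability.

\begin{lemma}\label{lem:chain}
Solved states are absorbing. If a solved state is accessible from every state, the TM converges almost surely. If there is no solution, then almost surely the clauses change infinitely often.
\end{lemma}

\begin{proof}
In a solved state, the only active inputs are the negative inputs of a one-sided TM. They give Type~II Feedback to silent clauses, so no TA moves. Next, suppose that a solved state is accessible from every state. As the chain is finite, there are $L$ and $\delta>0$ such that, from any state, a solved state is reached within $L$ steps with probability at least $\delta$. The probability of being unsolved after $rL$ steps is then at most $(1-\delta)^r$.

For the last claim, note that in an unsolved state some active input $w$ has a firing opposing clause or a silent own clause. This uses that each polarity present has at least $T$ clauses. Present $w$ repeatedly, select all clauses, and lower all literals of the silent own clauses. The input stays active until a clause changes, and a clause changes within $N$ steps. Hence, if all states are unsolved, every block of $N$ steps contains a change with conditional probability bounded away from $0$.
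\end{proof}

Now fix a solution $K_1,\dots,K_m$, and regard each $K_j$ also as a set of literals. Define
\[
b_{j\ell}=\begin{cases}N+1&\text{if }\ell\in K_j,\\ N&\text{if }\ell\notin K_j,\end{cases}
\qquad\qquad
\Phi=\sum_{j,\ell}\max(0,\,b_{j\ell}-a_{j\ell}).
\]
A transition is \emph{admissible} if it has positive probability and lowers no TA with $a_{j\ell}\le b_{j\ell}$. No term of $\Phi$ increases in an admissible transition. A \emph{region} is a nonempty set of states that is closed under admissible transitions and on which $\Phi$ is constant.

Given any state, choose a state of least $\Phi$ among those reachable from it by admissible transitions. The chosen state and the states admissibly reachable from it form a region. By Lemma~\ref{lem:chain}, almost sure convergence therefore follows once we show that
\begin{equation}\label{eq:goal}
\text{every region contains a solved state.}
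\end{equation}

An included literal of clause $j$ is \emph{surplus} if it is not in $K_j$. A clause is \emph{pruned} if it has no surplus literal, and to \emph{prune} a clause is to exclude all its surplus literals. A pruned clause $j$ fires wherever $K_j$ is true.

\begin{lemma}\label{lem:moves}
The following hold in every state of a region.
\begin{enumerate}
\item[(a)] No admissible transition changes which literals of $K_j$ are included in clause $j$.
\item[(b)] (Sweep.) If $w$ is active, there is an admissible transition that hits all opposing clauses firing at $w$ and changes no other clause.
\item[(c)] If $w$ is active and an opposing clause $j$ fires at $w$, then $K_j(w)=1$. A hit at $w$ adds to this clause all $n$ literals that are false at $w$, and so leaves it silent at every input other than $\bar w$.
\item[(d)] (Trim.) Let $w$ be free. Choose any surplus literals in own clauses that are silent at $w$, and any opposing clauses that fire at $w$. There is a sequence of admissible transitions that excludes the chosen literals, hits each chosen opposing clause once at $w$, and makes no other change to the clauses.
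\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Phi$ is constant and none of its terms can increase, each term is preserved by admissible transitions. This gives (a).

For (b), present $w$, select all clauses, and let every TA that receives Type~I Feedback stay where it is. This has positive probability because $u(w)>0$ and $1<s<\infty$.

For (c), let $\ell$ be false at $w$. As clause $j$ fires, $a_{j\ell}\le N$, and the sweep in (b) raises this level. The corresponding term of $\Phi$ is preserved, so $a_{j\ell}\ge b_{j\ell}$. Hence $a_{j\ell}=b_{j\ell}=N$. Thus $\ell\notin K_j$, and a single hit includes $\ell$.

For (d), present $w$ repeatedly and select only own clauses. Lower only those chosen literals that are above level $N+1$, until all of them are at level $N+1$. No clause has changed, so $w$ is still free. Present it once more, lower all the chosen literals to level $N$, and select the chosen opposing clauses as well.
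\end{proof}

Every move made below is a sweep or a trim, so it stays inside the region.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
A list of implicants can be padded with contradictory conjunctions. So a solution exists exactly when $m\ge\tau_T$, and the case $m<\tau_T$ follows from Lemma~\ref{lem:chain}.

Let $m\ge\tau_T$. Fix a solution and a region, and take a state of the region with the fewest included literals. Every negative input $z$ is active, and $K_j(z)=0$ for all $j$. By Lemma~\ref{lem:moves}(c), no clause fires at $z$. Suppose that a positive input $x$ has $p(x)<T$. Then $x$ is free, and some clause $j$ with $K_j(x)=1$ is silent at $x$. This clause has a surplus literal, which a trim at $x$ excludes. That contradicts the choice of the state. So the state is solved, and \eqref{eq:goal} holds.
\end{proof}

\begin{remark}\label{rem:gap}
For XOR we have $\tau_T=2T$, which gives the condition $T\le m/2$ of \cite{xor}. More generally, if $e$ implicants cover the positive inputs, then $\tau_T\le T\tau_1\le Te$. So Theorem~\ref{thm:one} applies whenever $T\le\lfloor m/e\rfloor$, however the sub-patterns are clustered. Two examples show that it goes further.

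First, let $D=\{0,1\}^4$, with label $x_1\vee x_2\vee x_3$ when $x_4=0$ and label $x_1\oplus x_2\oplus x_3$ when $x_4=1$. (The parity layer is in the style of Gimpel \cite{gimpel}.) For each of the four $v\in\{0,1\}^3$ of odd weight, an implicant true at $(v,1)$ can also be true at $(v,0)$, but nowhere else. These eight inputs thus take $4T$ clauses. The other positive inputs are $1100$, $1010$ and $0110$. No implicant covers all three, and each pair is covered by some $x_i\wedge\neg x_4$. Hence $\tau_T=4T+\lceil 3T/2\rceil$, whereas $T\tau_1=6T$. In particular, the TM converges with $m=11$ and $T=2$.

Second, let $n=2T$, let the positive inputs be the vectors of weight $T$, and let the zero vector be the only negative input. The clauses $x_1,\dots,x_n$ show that $\tau_T\le2T$. Every implicant contains some literal $x_i$, and any $T$ coordinates vanish together on some positive input. So $T\tau_1\ge T(T+1)$, and the ratio $T\tau_1/\tau_T$ is unbounded.
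\end{remark}

\begin{remark}
It is cautioned in \cite{xor} that the $m-2T$ spare clauses might produce wrong outputs. This does not happen in the limit, because no clause of a solved one-sided TM fires at a negative input. If there is a negative input, no clause is empty either, and every classification threshold in $\{1,\dots,T\}$ reproduces all labels.
\end{remark}

\subsection{Structures with Clauses of Both Polarities}\label{sec:two}

With both polarities, the conjunctions of a solution may be true on inputs of the wrong class, since other clauses can outvote them. The argument above then breaks down. Pruning a clause may push the margin of some input down to $-T$. Presenting that input forces hits, and these may undo the pruning.

Throughout this subsection we fix a two-sided TM, a solution and a region $\R$. Let $P(w)$ and $Q(w)$ be the numbers of own and of opposing clauses $j$ with $K_j(w)=1$. Then
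\begin{equation}\label{eq:PQ}
P(w)\ge Q(w)+T\qquad\text{for every input }w.
\end{equation}
An input $w$ is \emph{safe} if $p(w)>Q(w)-T$. Safety depends only on the own clauses of $w$. A state is \emph{anchored} at a positive input $x$ if $p(x)<T$ and $q(x)=0$. In such a state $x$ is free.

The analysis consists of four lemmas and the theorem that follows from them.

\begin{lemma}\label{lem:safe}
If all inputs are safe in some state of $\R$, then $\R$ contains a solved state.
\end{lemma}

\begin{lemma}\label{lem:approach}
Let a state of $\R$ be anchored at $x$, and let $z$ be an unsafe negative input. Without changing any negative clause, we can move first to a state $A$ anchored at $x$, and then to a state $A'$ with $M(z)=0$, so that the following holds. The positive clauses that fire at $x$ in $A$ are unchanged in $A'$. If $S$ is the set of the other positive clauses that fire at $x$ in $A'$, then every clause of $S$ is pruned and fires at $z$, and $S$ is empty if $z=\bar x$.
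\end{lemma}

\begin{lemma}\label{lem:normal}
If $\R$ contains a state anchored at $x$, then it contains one in which every negative clause is pruned, or is silent at every input other than $\bar x$, or fires at every unsafe negative input.
\end{lemma}

\begin{lemma}\label{lem:ladder}
Let $x$ be a positive input, let $z$ be a negative input, and let $h(x),h(z)\in\{0,\dots,T-1\}$. Call $x$ the home of the positive clauses and $z$ the home of the negative clauses. Let $J$ be a set of clauses. Suppose that, in some state of $\R$,
\begin{enumerate}
\item[(i)] every clause in $J$ is pruned or silent at its home, and every clause outside $J$ fires at its home;
\item[(ii)] $M(z)=h(z)$ and $M(x)=h(x)+d$ for some $d\ge0$;
\item[(iii)] either $d=0$, or $z\ne\bar x$ and at least $d$ positive clauses of $J$ fire at both $x$ and $z$.
\end{enumerate}
Then we can move to a state in which all clauses of $J$ are pruned and the other clauses are unchanged.
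\end{lemma}

\begin{theorem}\label{thm:two}
Consider a two-sided TM with any $N\ge1$, any $s>1$ and any initial state. If a solution exists, the TM converges almost surely. Otherwise it never converges, and almost surely its clauses change infinitely often.
\end{theorem}

The lemmas fit together as follows. Lemma~\ref{lem:safe} shows that forced hits are no obstacle once all inputs are safe. An anchor $x$ can prune all but at most $T-1$ positive clauses, which makes the positive inputs safe. To treat the negative clauses we need a free negative input $z$, and Lemma~\ref{lem:approach} provides one. This input cannot prune the clauses that already fire at it, and Lemma~\ref{lem:normal} arranges that those clauses do no harm. Finally, pruning on one side changes the margin on the other side. Lemma~\ref{lem:ladder} lets $x$ and $z$ take turns, so that each is free when it is needed.

\subsubsection{Proof of Lemma \ref{lem:safe}}

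\begin{proof}
Among the states of $\R$ in which all inputs are safe, take one with the fewest included literals. Suppose that an input $w$ is active. By Lemma~\ref{lem:moves}(c), $q(w)\le Q(w)$. Hence $M(w)\ge p(w)-Q(w)>-T$, so $w$ is free. Moreover,
\[
p(w)<T+q(w)\le T+Q(w)\le P(w).
\]
So some own clause $j$ with $K_j(w)=1$ is silent at $w$, and a trim at $w$ excludes one of its surplus literals. This decreases no value of $p$, so all inputs remain safe. That contradicts the choice of the state. Hence no input is active, and the state is solved.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:approach} and Lemma \ref{lem:normal}}

\begin{proof}[Proof of Lemma~\ref{lem:approach}]
If $M(z)<0$, sweep at $z$, and otherwise do nothing. Call the resulting state $A$. A sweep at $z$ only adds literals to positive clauses, and it leaves $q(z)=0$. So $A$ is anchored at $x$, the input $z$ is still unsafe, and $M(z)\ge0$.

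Let $r$ be the value of $M(z)$ in $A$. The number of positive clauses $j$ that have $K_j(z)=1$ and are silent at both $x$ and $z$ is at least
\[
Q(z)-q(z)-p(x)\ \ge\ \bigl(p(z)+T\bigr)-q(z)-(T-1)\ =\ r+1.
\]
Choose $r$ of them. We modify them by one trim at $x$.

If $z\ne\bar x$, prune them. They now fire at $z$, so $M(z)=0$, and $S$ consists of those among them that also fire at $x$.

If $z=\bar x$, exclude from them only the literals that are false at $z$. These literals are surplus, because $K_j(z)=1$. Again the $r$ clauses now fire at $z$, so $M(z)=0$. Each of them had a literal that is false at $x$. That literal is true at $z$ and has been kept. So the clauses are still silent at $x$, and $S$ is empty.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Call a negative clause \emph{regular} if it is pruned or is silent at every input other than $\bar x$. Among the states of $\R$ anchored at $x$, take one with the most regular clauses. Suppose that a negative clause $k$ is not regular and is silent at an unsafe negative input $z$.

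Move to the state $A'$ of Lemma~\ref{lem:approach}, in which $z$ is free. By one trim at $z$, prune clause $k$ and hit all clauses of $S$. If $S$ is nonempty then $x\ne\bar z$, so by Lemma~\ref{lem:moves}(c) its clauses become silent at $x$. Thus $p(x)$ is back at its value in $A$, which is less than $T$.

Clause $k$ is now pruned, and it is the only negative clause that can fire at $x$. If it does fire there, sweep at the active input $x$. This changes only clause $k$, and makes it silent at every input other than $\bar x$. In either case we reach a state anchored at $x$ in which $k$ is regular and the other negative clauses are unchanged. That contradicts the choice of the state.
\end{proof}

\subsubsection{Proof of Lemma \ref{lem:ladder}}

\begin{proof}
For $w\in\{x,z\}$, let $\alpha(w)$ be the number of clauses of $J$ that oppose $w$, are silent at $w$, and would fire at $w$ if pruned. Such a clause is not pruned, so by (i) it is silent at its home.

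We say that a state is in \emph{position} $(w,w',d)$, where $\{w,w'\}=\{x,z\}$ and $d\ge0$, if (i) holds,
\[
M(w)=h(w),\qquad M(w')=h(w')+d,
\]
and at least one of the following is true:
\begin{enumerate}
\item[(A)] $d=0$;
\item[(B)] $d=1$, $\alpha(w)\ge1$ and $\alpha(w')\ge1$;
\item[(C)] $w'\ne\bar w$, and at least $d$ clauses of $J$ with home $w'$ fire at both $w$ and $w'$.
\end{enumerate}
In such a position $w$ is free. The given state is in position $(z,x,d)$. We show that from any position we can either finish, or reach another position by pruning at least one unpruned clause of $J$ and changing nothing else. Pruning clauses of $J$ preserves (i). The second alternative can occur only finitely often, so this proves the lemma.

\medskip\noindent\textbf{Case 1:} $\alpha(w')\le d$.

If $\alpha(w')<d$, then (A) and (B) fail, so (C) holds. In that event choose $d-\alpha(w')$ of the clauses given by (C); otherwise choose none. By one trim at $w$, prune all unpruned clauses of $J$ with home $w$, and hit the chosen clauses. The pruning raises $q(w')$ by $\alpha(w')$. By Lemma~\ref{lem:moves}(c), the hit clauses become silent at $w'$, so $p(w')$ drops by $d-\alpha(w')$. Hence $M(w')=h(w')$, and $w'$ is free.

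Every unpruned clause of $J$, including those just hit, now has home $w'$ and is silent there. One trim at $w'$ prunes them all, and we have finished.

\medskip\noindent\textbf{Case 2:} $\alpha(w')>d\ge1$.

By a trim at $w$, prune $d$ of the clauses counted by $\alpha(w')$. Then $M(w')=h(w')$. Let $d'\le d$ be the number of these clauses that now fire at $w$, so that $M(w)=h(w)+d'$. We claim that the state is in position $(w',w,d')$.

If (C) held before, it holds again, because these $d'$ clauses fire at both inputs. If (B) held before, then $d'\le1$, the number $\alpha(w)$ is unchanged, and $\alpha(w')$ is still at least $1$. So (A) or (B) holds.

\medskip\noindent\textbf{Case 3:} $\alpha(w')>d=0$.

The state is also in position $(w',w,0)$. If $\alpha(w)=0$, Case~1 applies to that position. So assume that $\alpha(w)\ge1$ too. The roles of $w$ and $w'$ are now symmetric, and both inputs are free.

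For $v\in\{w,w'\}$, put $g_j(v)=K_j(v)-C_j(v)$ if $j$ is an own clause of $v$, and $g_j(v)=C_j(v)-K_j(v)$ if it is an opposing clause. By \eqref{eq:PQ},
\[
\sum_j g_j(v)=P(v)-Q(v)-M(v)>0 .
\]
So $g_j(w)+g_j(w')>0$ for some clause $j$. By symmetry we may assume that its home is $w$. Lemma~\ref{lem:moves}(c) gives $g_j(w')\le0$. Hence $g_j(w)=1$ and $g_j(w')=0$, that is,
\[
K_j(w)=1,\qquad C_j(w)=0,\qquad C_j(w')=K_j(w').
\]
In particular $j$ is not pruned, and $j\in J$ by (i). Prune it by a trim at $w$, so that $M(w)=h(w)+1$.

The value of clause $j$ at $w'$ does not change. Indeed, it could only change from $0$ to $1$. In that case $K_j(w')=0$ and $w'$ is still active, which Lemma~\ref{lem:moves}(c) forbids. So $M(w')$, $\alpha(w')$ and $\alpha(w)$ are unchanged. The state is in position $(w',w,1)$, by (B).
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:two}}

\begin{proof}
If there is no solution, Lemma~\ref{lem:chain} applies. Otherwise we must prove \eqref{eq:goal}. Suppose that the region $\R$ has no solved state. We will find a state of $\R$ in which all inputs are safe, contradicting Lemma~\ref{lem:safe}.

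Start anywhere in $\R$. As long as some active input $w$ has $q(w)>0$, sweep at $w$. Each sweep adds literals and removes none, so the process stops. The final state is not solved, so it has an active input $x$. This input has $q(x)=0$, and hence $p(x)<T$. The model is invariant under exchanging the two labels together with the two polarities, so we may assume that $x$ is positive. Thus $\R$ contains a state anchored at $x$. Let $A_0$ be the anchored state given by Lemma~\ref{lem:normal}, and let $U$ be the set of negative inputs that are unsafe in $A_0$.

We will use the following observation. If at most $T-1$ positive clauses are unpruned, then every positive input $w$ is safe, because
\begin{equation}\label{eq:possafe}
p(w)\ge P(w)-(T-1)>Q(w).
\end{equation}

If $U$ is empty, use a trim at $x$ to prune all positive clauses that are silent at $x$. The positive inputs are then safe by \eqref{eq:possafe}, and the negative inputs remain safe.

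Now let $U$ be nonempty. Choose $z\in U$, with $z\ne\bar x$ unless $U=\{\bar x\}$. Starting from $A_0$, obtain $A$, $A'$ and $S$ from Lemma~\ref{lem:approach}. Let $J$ consist of the positive clauses that are silent at $x$ in $A$ and the negative clauses that are silent at $z$ in $A$. Let $h(x)$ be the value of $p(x)$ in $A$, and let $h(z)=0$. Then $A'$ satisfies the hypotheses of Lemma~\ref{lem:ladder}, with $d=|S|$. Let $B$ be the state which that lemma provides. We check that all inputs are safe in $B$.

\begin{itemize}
\item \emph{Positive inputs.} Only $h(x)\le T-1$ positive clauses lie outside $J$, so \eqref{eq:possafe} applies.

\item \emph{Negative inputs $w\notin U$.} Each negative clause is either the same as in $A_0$ or pruned. By Lemma~\ref{lem:moves}(a), its literals form a subset of those it had in $A_0$. So $p(w)$ is at least its value in $A_0$, and $w$ is still safe.

\item \emph{Negative inputs $w\in U$.} We show that every negative clause $j$ with $K_j(w)=1$ fires at $w$. This is clear if $j$ is pruned. Otherwise $j\notin J$, so the clause is the same as in $A_0$ and fires at $z$. By Lemma~\ref{lem:normal}, it fires on all of $U$ or is silent at every input other than $\bar x$. In the latter case $z=\bar x$, so $U=\{z\}$ and $w=z$. In both cases the clause fires at $w$. Hence $p(w)\ge P(w)>Q(w)$, and $w$ is safe.
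\end{itemize}
This gives the required contradiction.
\end{proof}

\begin{remark}[Parity]
Let the label be the parity of $n$ bits, with $D=\{0,1\}^n$. A one-sided TM converges almost surely if and only if $m\ge2^{n-1}T$, since an implicant covers at most one positive input. A two-sided TM with $m/2$ clauses of each polarity converges almost surely if and only if $m\ge2^nT$. Indeed, a conjunction that is true at more than one point is true at equally many positive and negative points. So each clause contributes at most $1$ to $\sum_wM(w)$, and this sum is at least $2^nT$ in a solved state. Conversely, $T$ copies of each minterm, padded with contradictory conjunctions, form a solution. For XOR, the exact condition for this two-sided machine is therefore $T\le m/4$.
\end{remark}

\begin{remark}[Majority]
Let $n$ be odd and let the label be the majority bit, with $D=\{0,1\}^n$. Take $T$ positive copies of each $x_i$ and $T$ negative copies of each $\neg x_i$. This is a solution, so $nT$ clauses of each polarity suffice for almost sure convergence. In contrast, $\tau_T\ge T\binom{n}{(n+1)/2}$, since a conjunction that is true at two inputs of weight $(n+1)/2$ is true at their bitwise AND, which is negative. Cancellation thus lowers the number of clauses needed for convergence from exponential to linear in $n$.
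\end{remark}

\begin{remark}[Empty clauses]
A solved two-sided TM may contain empty clauses, which act as a constant bias. The sign of $f_\Sigma$, evaluated as in training, reproduces every label. If empty clauses are given the value $0$ during testing, as is customary, the classification threshold should be shifted by their net vote.
\end{remark}

\subsection{The Time to Convergence for the XOR Operator}\label{sec:time}

The proof of Lemma~\ref{lem:chain} shows that the time to convergence has a geometric tail, and hence a finite mean, whenever a solution exists. That mean can be exponentially large. The proof is a drift argument with an exponential potential, in the manner of Hajek \cite{hajek}.

\begin{theorem}\label{thm:slow}
Train a one-sided TM with $m=2T$ and $N=1$ on XOR, starting with all literals excluded. For every $t$, the probability that it has converged after $t$ samples is at most
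\[
4^{-T}+t\,(3/4)^{T/(2s+1)}.
\]
\end{theorem}

\begin{proof}
Call a clause \emph{correct} if it is exactly $\neg x_1\wedge x_2$ or $x_1\wedge\neg x_2$. Let $k_t$ be the number of incorrect clauses after $t$ samples. Then $k_0=2T$, and $k_t=0$ in a solved state. Put $\kappa=T/(2s+1)$. We claim that, given the current state with $k_t=k$ and given the next sample,
\begin{equation}\label{eq:drift}
\mathbb{E}\bigl[2^{-k_{t+1}}\bigr]\le2^{-k}+(3/4)^{\kappa}.
\end{equation}

A negative sample does not affect correct clauses. A clause that it hits includes afterwards both $x_1$ and $x_2$, or both $\neg x_1$ and $\neg x_2$, and so remains incorrect. Hence $k_{t+1}=k$. The same is true for a positive sample with $u=0$.

By symmetry it remains to consider the sample $(0,1)$ with $0<u\le1/2$. Fewer than $T$ clauses equal $\neg x_1\wedge x_2$, so the number $r$ of clauses equal to $x_1\wedge\neg x_2$ is at least $T-k$. Each of these is silent, and becomes incorrect with probability at least $u/s$. Each incorrect clause becomes correct with probability at most $u$. The clauses are updated independently, so
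\[
\mathbb{E}\bigl[2^{-k_{t+1}}\bigr]\le2^{-k}(1+u)^k\Bigl(1-\frac{u}{2s}\Bigr)^{r}.
\]
If $k\le\kappa$, then $r\ge2sk$, and the right side is at most $2^{-k}\exp(uk-ur/(2s))\le2^{-k}$. If $k>\kappa$, it is at most $(3/4)^k\le(3/4)^\kappa$. This proves \eqref{eq:drift}. By induction,
\[
\Pr(k_t=0)\le\mathbb{E}\bigl[2^{-k_t}\bigr]\le4^{-T}+t\,(3/4)^\kappa.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

On noise-free data, a TM with the feedback of Table~\ref{tab:feedback} converges almost surely exactly when its clauses can meet the voting target. This holds with one polarity and with two. Whether the machine converges thus depends only on the data, the numbers of clauses and $T$. The parameter $s$, the number of TA states, the sampling probabilities and the initial state affect only how long convergence takes and which solution is found. The time can be exponential when there are no spare clauses. We leave open how many spare clauses are needed for convergence in polynomial time. Our results do not address noisy labels.

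\end{document}
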